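# Minimax Denoising of Manifold Data with Normal Noise: Optimal Rates and the Value of Paired Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu, Havrilla, Lai and Liao proved that chart autoencoders trained on $n$ noisy–clean pairs remove normal noise around a $d$-dimensional manifold in $\mathbb R^D$ with squared error $D^2n^{-2/(d+2)}$, up to logarithms. We determine how far any method can improve this bound in their model, which allows an arbitrary sampling distribution. For manifolds with $k\ge2$ bounded derivatives, the minimax error is $n^{-\min\{1,2(k-1)/d\}}$, with constants independent of $D$ and a logarithmic gap in one critical dimension. We then consider training from clean samples alone, as is done by a denoising autoencoder that generates its own noise. The minimax error has the same form, with no logarithmic gap, but $d$ is replaced by
$$d_*=d+\Big(1-\frac2k\Big)(d-1).$$
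Pairs therefore improve the exponent exactly when $3\le k<d$. For $d>2k-2$ we also find the minimax rate for every mixture of paired and clean samples.

## 1 Introduction

High-dimensional data are often modeled as noisy observations of points on a low-dimensional manifold. When the noise is normal to the manifold and smaller than its reach, the clean point is the nearest-point projection of the observation. Denoising then amounts to learning this projection.

Liu et al. [9] gave a statistical theory of chart autoencoders for this task. From $n$ noisy–clean pairs, their empirical risk minimizer has squared generalization error
$$O\big(D^2\log^3D\cdot n^{-2/(d+2)}\log^4n\big)$$
for every sampling distribution on the manifold. They give no lower bound and leave the optimal dependence on $D$ open. The recent extension to Gaussian noise [12] has the same statistical term.

The use of pairs is motivated in [9] by denoising autoencoders [11], which obtain noisy inputs by corrupting clean ones. However, generating *normal* noise requires the tangent spaces, and these are unknown. A genuine pair may thus contain information that cannot be manufactured from clean data. We show that it does, and we measure how much.

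**Theorem (Informal).** *Consider manifolds with $k$ bounded derivatives, arbitrary sampling distributions, and a fixed noise level below the reach. Uniformly in $D>d$, the minimax squared error has order*
$$n^{-\min\{1,\,2(k-1)/d\}}\ \text{ from $n$ pairs},\qquad n^{-\min\{1,\,2(k-1)/d_*\}}\ \text{ from $n$ clean samples}.$$
*The first rate is determined up to a factor $\log^2n$ when $d=2k-2\ge4$. All other rates are determined up to constants.*

The second rate is the main result. Its worst case occurs when the clean data lie on many slightly corrugated hypersurfaces inside the manifold. The manifold can pivot around these hypersurfaces without moving any sample. At a new noisy point, the effect of this pivot cannot be distinguished from an unseen corrugation. As $k$ grows, $d_*$ approaches $2d-1$, so the loss of the noisy inputs can nearly square the required sample size.

Section 2 defines the manifold classes. Section 3 states the results and compares them with earlier work. Section 4 proves them, using lemmas proved in the appendix, and Section 5 concludes.

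**Notation.** We write $|\cdot|$ for the Euclidean norm, which for tensors is the Hilbert–Schmidt norm, and $\|\cdot\|$ for the operator norm. The ball $B(y,r)$ is closed. At the top order $k$, the bound $\|\nabla^kg\|\le L$ means that $\nabla^{k-1}g$ is $L$-Lipschitz. The constants $c,C>0$, and those implicit in $\asymp$, depend only on the parameters $d,k,q,L,V$ below. They never depend on $D$.

## 2 Preliminary

### 2.1 Manifolds and charts

We rescale so that the reach is at least $1$, and fix integers $d\ge1$ and $k\ge2$.

**Definition 1 (Graph chart).** A graph chart at $p\in\mathbb R^D$ consists of an orthogonal projection $P$ of rank $d$ and a map $f:\{t\in\operatorname{ran}P:|t|\le1/4\}\to\ker P$ such that
$$f(0)=0,\qquad \nabla f(0)=0,\qquad \|\nabla^jf\|\le L\quad(2\le j\le k).$$
For $k\ge3$ we also require $\|\nabla^2f(0)\|\le1$. The *autoencoder* of the chart is
$$G(y)=p+P(y-p)+f(P(y-p)),\qquad y\in B(p,1/4).$$

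**Definition 2.** The class $\mathfrak M_k$ consists of the compact smooth $d$-dimensional submanifolds $\mathcal M\subset\mathbb R^D$ without boundary, with reach at least $1$ and volume at most $V$, that have the following property. At every $p\in\mathcal M$ there is a graph chart $(P_p,f_p)$ with $\operatorname{ran}P_p=T_p\mathcal M$, such that the image of $\gamma_p(t)=p+t+f_p(t)$ lies in $\mathcal M$ and contains $\mathcal M\cap B(p,1/4)$.

We take $L$ and $V$ larger than constants depending on $d$ and $k$. The reach alone provides such charts with bounded second derivatives, so $\mathfrak M_2$ is the class treated in [9]. The classes with $k\ge3$ are versions of those in [1].

### 2.2 Nearest neighbors

By [5, Theorem 4.18], for $v,z\in\mathcal M$ and $P=P_v$,
$$|(I-P)(z-v)|\le|z-v|^2/2. \tag{1}$$
The charts give $\operatorname{vol}(\mathcal M\cap B(v,r))\ge cr^d$ for $r\le1$. Hence an $r$-separated subset of $\mathcal M$ has at most $Cr^{-d}$ points.

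Fix $q\in(0,1)$ and put $K=\sqrt{(1+q)/(1-q)}$.

**Lemma 1.**

(i) *Let $S$ be finite, and suppose $(v,P)$ satisfies (1) for all $z\in S$. Let $P(x-v)=0$ and $|x-v|\le q$. Then any point $z\in S$ nearest to $x$ satisfies $|z-v|\le K\operatorname{dist}(v,S)$.*

(ii) *If $v$ and the $n$ points of $S$ are i.i.d. on $\mathcal M\in\mathfrak M_k$, then $\mathbb E\min\{1,\operatorname{dist}(v,S)\}^a\le Cn^{-\min\{1,a/d\}}$ for all $a>0$.*

Lemma 1 is proved in Appendix A.1.

## 3 Main results

### 3.1 Problem setup

**Setting 1.** Let $D>d$ and $\mathcal M\in\mathfrak M_k$. The pairs $(x,v),(x_1,v_1),\dots,(x_n,v_n)$ are i.i.d. from an arbitrary distribution under which
$$v\in\mathcal M,\qquad x-v\in T_v^\perp\mathcal M,\qquad |x-v|\le q.$$
Let $n\ge2$ and $0\le m\le n$. An estimator $\hat v$ is a measurable, possibly randomized, function of $v_1,\dots,v_n$, of $x_1,\dots,x_m$, and of the test input $x$. The minimax risk is
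$$R(n,m)=\inf_{\hat v}\sup\mathbb E|\hat v-v|^2,$$
where the supremum is over all such manifolds and distributions.

The case $m=n$ is Setting 1 of [9]. The case $m=0$ includes every method that builds its training inputs from the clean samples. Examples are adding Gaussian noise and adding noise normal to estimated tangent spaces.

Throughout, we write
$$\alpha=\frac d{k-1},\qquad \beta=\frac{d_*}{k-1}=\frac1{k-1}+\frac{2(d-1)}k\ \ge\ \alpha .$$

### 3.2 Paired samples

**Theorem 1.** *In Setting 1,*
$$c\,n^{-\min\{1,2(k-1)/d\}}\le R(n,n)\le C\,\ell_n\,n^{-\min\{1,2(k-1)/d\}},$$
*where $\ell_n=\log^2n$ if $d=2k-2\ge4$, and $\ell_n=1$ otherwise.*

Under the assumptions of [9], the best possible rate is therefore $n^{-\min\{1,2/d\}}$. No dependence on $D$ is statistically necessary, at any order of smoothness.

### 3.3 Clean samples

**Theorem 2.** *In Setting 1,*
$$R(n,0)\asymp n^{-\min\{1,2(k-1)/d_*\}}.$$
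*Moreover, for $m=0$ and $0<\varepsilon\le c$,*
$$\inf_{\hat v}\sup\mathbb P(|\hat v-v|\ge\varepsilon)\asymp\min\{1,\varepsilon^{-\beta}/n\}. \tag{2}$$

Two consequences follow.

- **Pairs improve the exponent exactly when $3\le k<d$.** This is the range in which $\beta>\max\{\alpha,2\}$. For $d=10$ and $k=3$, the optimal rates are $n^{-2/5}$ with pairs and $n^{-4/13}$ without them. The bound of [9] is $n^{-1/6}$.
- **Denoising does not require tangent estimation.** Clean data supported on a hypersurface of $\mathcal M$ need not identify the tangent spaces, even with infinitely many samples. Theorem 2 still gives consistency.

The upper bound is proved in three steps.

**Step 1: Scoring candidates.** We score a possible clean point by how strongly a smooth function vanishing on the sample can separate it from the sample, in both value and slope.

**Step 2: Comparing candidates.** Two candidates for the same $x$ that both have small scores are close to each other.

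**Step 3: Counting large scores.** A score above $\varepsilon$ with a large slope confines the other samples within distance $H\asymp\varepsilon^{1/(k-1)}$ to a set of dimension $d-1$. Each cell of size $h\asymp\varepsilon^{2/k}$ contains boundedly many points with such scores. Their total number is thus of order at most $H^{-d}(H/h)^{d-1}\asymp\varepsilon^{-\beta}$.

### 3.4 Extension to partially paired samples

**Theorem 3.** *In Setting 1, let $d>2k-2$ and $1\le m\le n$. Then*
$$R(n,m)\asymp\min\big\{n^{-2(k-1)/d_*},\ m^{-2(k-1)/d}\big\}.$$

In this range, $n$ clean samples are worth $n^{d/d_*}$ pairs. With fewer pairs than this, the noisy inputs do not improve the rate. With more, the unpaired clean samples do not improve it.

Table 1 compares these results with the closest earlier ones.

| Reference | Data | Sampling distribution | Loss | Rate |
|---|---|---|---|---|
| Liu et al. [9] | pairs | arbitrary | squared error | at most $D^2n^{-2/(d+2)}$ |
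| Aamari–Levrard [1] | clean | density bounded above and below | tangent angle | $n^{-(k-1)/d}$ |
| Theorem 1 | pairs | arbitrary | squared error | $n^{-\min\{1,2(k-1)/d\}}$ |
| Theorem 2 | clean | arbitrary | squared error | $n^{-\min\{1,2(k-1)/d_*\}}$ |

*Table 1. Rates with logarithmic factors omitted.*

The rate $n^{-2(k-1)/d}$ is the square of the tangent rate of Aamari and Levrard [1], who need only clean data but assume a nearly uniform density. Theorems 1 and 2 show that pairs can replace this assumption and that clean samples in general cannot.

Shen, Hsieh and He [10] build on [1] to recover the projection by score learning. Chen and Slepčev [4] learn it from clean samples with a loss containing fixed-point and Jacobian terms, which resemble the residual in Section 4.2. Their statistical guarantees assume a density bounded below. Genovese et al. [6] treat a different problem, that of estimating $\mathcal M$ from noisy samples alone under uniform normal noise.

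Several of our tools are known. Perturbing a flat piece of a fixed manifold is standard in lower bounds [1, 6]. We use leave-one-out counting as in [7], minimum-norm online updates as in [8], and online-to-batch averaging [3]. Lemma 6 is a version of the zero-set estimate of Batchourine and Fefferman [2]; see also Yomdin [13].

## 4 Proof of main results

### 4.1 A common lower bound

**Proposition 1.** *For $0<\varepsilon\le c$ and every estimator, some model in Setting 1 satisfies*
$$\mathbb P(|\hat v-v|\ge\varepsilon)\ge c\min\{1,\ \varepsilon^{-\beta}/n,\ \varepsilon^{-\alpha}/m\}.$$
*Here and below, terms involving $m$ are omitted when $m=0$.*

*Proof.* We work in $\mathbb R^{d+1}\subset\mathbb R^D$, with coordinates $(t,s,z)\in\mathbb R^{d-1}\times\mathbb R\times\mathbb R$.

**• Constructing the manifolds.** Fix a smooth closed hypersurface $\mathcal M_0$ of reach at least $2$ that coincides with $\{z=0\}$ in the box $[-1,2]^d\times[-1,1]$. A large dilate of a closed hypersurface with a flat piece will do.

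For smooth $\varphi$ supported in $[0,1]^d$, let $\mathcal M_\varphi$ be obtained by replacing the flat piece with the graph of $\varphi$. If $\|\varphi\|_{C^k}$ is below a small constant, then $\mathcal M_\varphi$ is the image of $\mathcal M_0$ under a diffeomorphism that is $C^k$-close to the identity. Its reach is then at least $1$, by the stability of reach [5, Theorem 4.19]. Its volume and, by the inverse function theorem, its chart derivatives are bounded in terms of $d$ and $k$. Thus $\mathcal M_\varphi\in\mathfrak M_k$.

Define $\theta\asymp\varepsilon$ by $q\theta/\sqrt{1+\theta^2}=\varepsilon$. For a large constant $\Lambda\ge1$, put
$$H=\Lambda\theta^{1/(k-1)},\qquad h=\Lambda\theta^{2/k}.$$
For small $\varepsilon$ we have $\varepsilon\le\theta\le h\le H\le1/4$.

Place $N_1\asymp H^{-d}\asymp\varepsilon^{-\alpha}$ cubes of side $4H$ in $[0,1]^d$, with disjoint interiors, and call them *blocks*. In each block $b$, use coordinates centered at that block, and let $t_i$ range over $h\mathbb Z^{d-1}\cap[-H,H]^{d-1}$. For $d=1$ this is a single point. Call $(b,i)$ a *site*. The number of sites is
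$$N_2\asymp H^{-d}(H/h)^{d-1}\asymp\varepsilon^{-\beta}.$$

Let $\chi$ be smooth, supported in $(-2,2)^d$, and equal to $1$ near $[-1,1]^d$. Let $\psi$ be smooth, supported in $(-1/2,1/2)^{d-1}$, and equal to $1$ near $0$. Given signs $\omega_b$ and $\xi_{bi}$, define on block $b$
$$\varphi(t,s)=\omega_b\,\theta\,\chi\Big(\frac tH,\frac sH\Big)\Big[s-\varepsilon\sum_i\xi_{bi}\,\psi\Big(\frac{t-t_i}h\Big)\Big].$$
The bumps have disjoint supports, so
$$\|\varphi\|_{C^k}\le C(\theta H^{1-k}+\theta^2h^{-k})\le C/\Lambda,$$
with $C$ independent of $\Lambda$. Choose $\Lambda$ so that all these manifolds belong to $\mathfrak M_k$.

**• Constructing the distributions.** The point $v_{bi}=(t_i,\varepsilon\xi_{bi},0)$ lies on $\mathcal M_\varphi$ and does not depend on $\omega_b$. A unit normal at this point is $(0,-\omega_b\theta,1)/\sqrt{1+\theta^2}$.

Set $\lambda=\min\{1,N_2/(4n),N_1/(4m)\}$. With probability $1-\lambda$, let $x=v$ be a fixed point of $\mathcal M_0$ outside the box. Otherwise choose a uniform site $(b,i)$ and a uniform sign $\zeta$. Let $v=v_{bi}$, and add $\zeta q$ times the unit normal. This gives
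$$x=\Big(t_i,\ \varepsilon(\xi_{bi}-\zeta\omega_b),\ \frac{\zeta q}{\sqrt{1+\theta^2}}\Big). \tag{3}$$

**• Bounding the error.** Draw all $\omega_b$ and $\xi_{bi}$ independently and uniformly. Let $E$ be the event that

1. the test pair comes from a site $(b,i)$ with $\xi_{bi}=\zeta\omega_b$;
2. none of the $n$ training samples comes from this site;
3. none of the first $m$ training samples comes from block $b$.

A union bound gives
$$\mathbb P(E)\ge\frac\lambda2\Big(1-\frac{n\lambda}{N_2}-\frac{m\lambda}{N_1}\Big)\ge\frac\lambda4 .$$

On $E$, reverse both $\omega_b$ and $\xi_{bi}$, keeping all other random choices fixed. This is a measure-preserving involution of $E$. It changes no observed training point, and by (3) it does not change $x$. It moves $v$ by $2\varepsilon$. The error is therefore at least $\varepsilon$ on at least one of each two matched outcomes.

Hence $\mathbb P(|\hat v-v|\ge\varepsilon)\ge\lambda/8$ on average over the signs, and so for some choice of signs. ∎

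Apply Proposition 1 with $\varepsilon=c$, and again with $\varepsilon=c\min\{n^{-1/\beta},m^{-1/\alpha}\}$. This yields
$$R(n,m)\ge c\big(n^{-1}+\min\{n^{-2/\beta},m^{-2/\alpha}\}\big). \tag{4}$$
Proposition 1 and (4) contain all the lower bounds in Theorems 1–3.

### 4.2 Proof of Theorem 1

For $k=2$, take the clean sample nearest to $x$ and project it onto $B(x,q)$. Since $v\in B(x,q)$, Lemma 1 bounds the risk by $Cn^{-\min\{1,2/d\}}$. Lemma 1(ii) with $a=d$ and Markov's inequality also give the upper bound in (2). This settles Theorems 1 and 2 for $k=2$.

From now on let $k\ge3$. Put $\delta=(1-q)/2$ and $\rho=\min\{1/16,\delta/L\}$. The autoencoder of any graph chart at $p$ satisfies
$$q\|\nabla^2G\|\le q(1+L\rho)\le1-\delta\quad\text{on }B_p:=B(p,\rho). \tag{5}$$

**• Reducing to linear constraints.** Let $\mathcal C_p$ be the closed convex hull in $C^{k-1}(B_p)$ of these autoencoders. It is compact, and its members satisfy (5). With $\nabla G$ denoting the Jacobian matrix, define
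$$\operatorname{res}_G(x,y)=|G(y)-y|+|\nabla G(y)^\top(x-y)|.$$
The condition $\operatorname{res}_G(x,y)=0$ is affine in $G$. The true chart at $p\in\mathcal M$ satisfies it for every pair $(x,v)$ with $v\in B_p$.

**Lemma 2.** *For $G\in\mathcal C_p$ and $y,y'\in B_p\cap B(x,q)$,*
$$\delta|y-y'|\le\operatorname{res}_G(x,y)+\operatorname{res}_G(x,y').$$

Write $\nu=k-1$ and $F_G=(G-p,\nabla G)$, and let
$$J=\lceil d^{-1}\log_2n\rceil,\qquad \Gamma=\sum_{j=0}^J2^{j(d/2-\nu)}.$$

**Lemma 3.** *Let $S\subset\mathcal M$ be finite and let $p\in S$. There is a continuous affine map $\Theta_p$ from $\mathcal C_p$ to a Euclidean space, constructed from $S$ alone, such that $|\Theta_p(G)|\le C\Gamma$ and*
$$|F_G(y)-F_{G'}(y)|\le C\big(|\Theta_p(G)-\Theta_p(G')|+\operatorname{dist}(y,S\cap B_p)^\nu+n^{-\nu/d}\big)$$
*for all $G,G'\in\mathcal C_p$ and $y\in B_p$.*

These lemmas are proved in Appendices A.2 and A.3.

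**• Constructing the estimator.** Let $S$ consist of the first $\lfloor n/2\rfloor$ clean points. Relabel the remaining pairs $1,\dots,N$. Let $Z$ be a maximal $\rho/(4K)$-separated subset of $S$. It has at most $C$ points.

For $p\in Z$ and $0\le i\le N$, let $G_{p,i}$ minimize $|\Theta_p(G)|$ over
$$\{G\in\mathcal C_p:\ \operatorname{res}_G(x_j,v_j)=0\text{ for all }j\le i\text{ with }v_j\in B_p\}.$$
These sets are nonempty, compact, convex and decreasing in $i$. Put $\Theta_{p,i}=\Theta_p(G_{p,i})$. Minimality gives $\langle\Theta_{p,i},\Theta_{p,i+1}-\Theta_{p,i}\rangle\ge0$. Therefore
$$\sum_{i<N}|\Theta_{p,i+1}-\Theta_{p,i}|^2\le|\Theta_{p,N}|^2\le C\Gamma^2. \tag{6}$$

Given $x$, let $p$ be a nearest point of $Z$. Let $\hat v_i(x)$ minimize $\operatorname{res}_{G_{p,i}}(x,\cdot)$ over $B_p\cap B(x,q)$, and set $\hat v_i(x)=x$ if this set is empty. The estimator is
$$\hat v=\frac1N\sum_{i<N}\hat v_i(x).$$
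All minimizations are of continuous functions over compact sets, and the minimizers can be chosen measurably.

**• Bounding the risk.** Let $r_i=\min\{1,\operatorname{dist}(v_{i+1},S)\}$. We claim that
$$|\hat v_i(x_{i+1})-v_{i+1}|^2\le C\Big(\sum_{p\in Z}|\Theta_{p,i+1}-\Theta_{p,i}|^2+r_i^{2\nu}+n^{-2\nu/d}\Big). \tag{7}$$
If $r_i>\rho/(4K)$, this holds because the error is at most $2q$.

Otherwise $\operatorname{dist}(v_{i+1},Z)\le\rho/(2K)$. By Lemma 1(i), the selected $p$ is within $\rho/2$ of $v_{i+1}$. Thus $v_{i+1}\in B_p$ and $\operatorname{dist}(v_{i+1},S\cap B_p)=r_i$. The map $G_{p,i+1}$ has zero residual at this pair, so Lemma 2 gives
$$\delta|\hat v_i(x_{i+1})-v_{i+1}|\le2\operatorname{res}_{G_{p,i}}(x_{i+1},v_{i+1})\le4\big|(F_{G_{p,i}}-F_{G_{p,i+1}})(v_{i+1})\big|.$$
Lemma 3 now proves (7).

The function $\hat v_i$ is independent of pair $i+1$. Jensen's inequality, (6), (7) and Lemma 1(ii) give
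$$\mathbb E|\hat v-v|^2\le C\big(\Gamma^2/n+n^{-\min\{1,2\nu/d\}}\big).$$
Finally, $\Gamma^2$ has order $1$, $\log^2n$ or $n^{1-2\nu/d}$ according as $d<2\nu$, $d=2\nu$ or $d>2\nu$. ∎

### 4.3 Proof of Theorem 2

It remains to prove the upper bounds for $k\ge3$. Let $S=\{v_1,\dots,v_n\}$.

**• Scoring candidates.** Call $(y,P)$ a *candidate* for $(S,x)$ if

1. $|x-y|\le q$ and $P(x-y)=0$;
2. $|(I-P)(z-y)|\le|z-y|^2/2$ for all $z\in S$;
3. the autoencoder of some graph chart $(P,f)$ at $y$ fixes every $z\in S$ with $|z-y|<1/4$.

The true pair $(v,P_v)$ is a candidate.

Let $\mathcal G$ be the set of functions $g:\mathbb R^D\to\mathbb R$ with $\|\nabla^jg\|\le1$ for $0\le j\le k$. Define the score
$$e(y,P;S)=\max_{g\in\mathcal G,\ g|_S=0}\ \min\big\{|g(y)|^{1/2},\ |g(y)|+|P\nabla g(y)|\big\}\in[0,1].$$
The estimator $\hat v$ is the location of a candidate whose score is within $n^{-k}$ of the infimum. If there is no candidate, it returns $x$.

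This choice can be made measurably. By Arzelà–Ascoli, candidacy is a closed condition on $(v_1,\dots,v_n,x,y,P)$, and $e$ is upper semicontinuous. The candidates with $e<a$ thus form a $\sigma$-compact set, which admits a Borel selection over its projection. Use the least $a\in n^{-k}\mathbb N$ for which such a candidate exists.

**• Comparing candidates and counting large scores.** The next two lemmas are proved in Appendices A.4 and A.5.

**Lemma 4.** *Any two candidates $(y,P)$ and $(y',P')$ for $(S,x)$ satisfy*
$$|y-y'|\le C\max\{e(y,P;S),\,e(y',P';S)\}.$$

**Lemma 5.** *Let $\mathcal M\in\mathfrak M_k$, let $v_1,\dots,v_N\in\mathcal M$, and let $0<\varepsilon\le1$. At most $C\varepsilon^{-\beta}$ indices $i$ satisfy $e(v_i,P_{v_i};\{v_j\}_{j\ne i})>\varepsilon$.*

**• Bounding the risk.** Apply Lemma 5 to the exchangeable points $v_1,\dots,v_n,v$. We obtain
$$\mathbb P\big(e(v,P_v;S)>\varepsilon\big)\le C\varepsilon^{-\beta}/n.$$
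Lemma 4 gives $|\hat v-v|\le C(e(v,P_v;S)+n^{-k})$. Consequently,
$$\mathbb P(|\hat v-v|\ge\varepsilon)\le C\varepsilon^{-\beta}/n.$$
For $\varepsilon\le Cn^{-k}$ this last bound is trivial, since $k\beta\ge1$. This proves (2).

The error is at most $2$, so
$$\mathbb E|\hat v-v|^2\le\int_0^22\varepsilon\min\{1,C\varepsilon^{-\beta}/n\}\,d\varepsilon\le Cn^{-\min\{1,2/\beta\}}.$$
Here we used $\beta\ne2$. Indeed, $k\beta=k/(k-1)+2(d-1)$ is not an integer when $k\ge3$. ∎

### 4.4 Proof of Theorem 3

An estimator may discard data. Thus $R(n,m)\le R(n,0)$, and $R(n,m)\le R(m,m)$ for $m\ge2$. Since $\beta\ge\alpha>2$, Theorems 1 and 2 give the upper bound. The lower bound is (4). ∎

## 5 Conclusion

In the normal-noise model of [9], the minimax denoising rate does not depend on the ambient dimension. It is governed by $d$ when pairs are observed, and by $d_*$ when only clean points are observed. The gap arises because the noise carries information about tangent spaces. It cannot occur for noise with a known law independent of the manifold, since pairs can then be simulated.

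Our upper bounds are statistical. We do not claim that the estimators are computationally efficient, or that ReLU empirical risk minimizers attain these rates. The factor $\log^2n$ in Theorem 1 for $d=2k-2\ge4$ also remains unresolved.

## Appendix A: Proof of lemmas

### A.1 Proof of Lemma 1

(i) For $z\in S$,
$$|x-z|^2-|x-v|^2=|z-v|^2-2\langle x-v,z-v\rangle .$$
By (1), this lies between $(1-q)|z-v|^2$ and $(1+q)|z-v|^2$. Compare a point of $S$ nearest to $x$ with one nearest to $v$.

(ii) For each of the $n+1$ points, let $r_i$ be its distance to the others, truncated at $1$. The open balls of radii $r_i/2$ about the points are disjoint, so the volume bound gives $\sum_ir_i^d\le C$. By exchangeability, $\mathbb Er_i^d\le C/n$. Use Jensen's inequality for $a<d$, and $r_i^a\le r_i^d$ for $a\ge d$. ∎

### A.2 Proof of Lemma 2

Put $w=x-y$, $w'=x-y'$, $u=y'-y=w-w'$, and $U=G(y')-G(y)$. Then
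$$\langle u,U\rangle\ge|u|^2-|u|\big(|G(y)-y|+|G(y')-y'|\big).$$
Expand $\langle w,U\rangle$ at $y$ and $\langle w',U\rangle$ at $y'$. By (5),
$$\langle u,U\rangle\le|u|\big(|\nabla G(y)^\top w|+|\nabla G(y')^\top w'|\big)+(1-\delta)|u|^2.$$
Comparing the two inequalities proves the lemma. ∎

### A.3 Proof of Lemma 3

The $j$th derivative of a chart's autoencoder factors through $P$ in each argument. Its Hilbert–Schmidt norm is therefore at most $d^{j/2}$ times its operator norm. The same holds for the difference of its values at two points. Hence $F_G$ and its derivatives of order less than $\nu$ are bounded by $C$ and are $C$-Lipschitz in Hilbert–Schmidt norm. These bounds pass to $\mathcal C_p$.

Let $h_j=2^{-j}\rho$ and $Z_0=\{p\}$. For $1\le j\le J$, let $Z_j$ be a maximal $h_j$-separated subset of $S\cap B_p$. It has at most $C2^{jd}$ points. Give each $z\in Z_j$ a parent $z^-\in Z_{j-1}$ within distance $h_{j-1}$.

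Let $T_z$ denote Taylor expansion at $z$ to degree $\nu-1$. Define the polynomials
$$U_{0,p}=T_pF_G,\qquad U_{j,z}=T_zF_G-T_{z^-}F_G,$$
and their scaled coefficient vectors
$$\vartheta_{j,z}(G)=\big(h_j^l\,\nabla^lU_{j,z}(z)\big)_{0\le l<\nu}.$$
Taylor's theorem gives $|\vartheta_{j,z}(G)|\le C2^{-j\nu}$.

Put $a_j=2^{j(d/2-\nu)}/\Gamma$, so that $\sum_ja_j=1$. Define $\Theta_p=(a_j^{-1/2}\vartheta_{j,z})_{j,z}$. Then
$$|\Theta_p(G)|^2\le C\sum_ja_j^{-1}2^{j(d-2\nu)}=C\Gamma^2.$$

For $y\in B_p$, let $r=\operatorname{dist}(y,S\cap B_p)\le\rho$. Let $j_0\le J$ be the largest index with $h_{j_0}\ge r$. Then $h_{j_0}\le2r+n^{-1/d}$, and some $z_{j_0}\in Z_{j_0}$ is within $2h_{j_0}$ of $y$. By induction, its ancestors $z_j\in Z_j$ satisfy $|y-z_j|\le2h_j$. The polynomials $U_{j,z_j}$ sum to $T_{z_{j_0}}F_G$, so
$$|F_G(y)-F_{G'}(y)|\le C\sum_{j\le j_0}|\vartheta_{j,z_j}(G)-\vartheta_{j,z_j}(G')|+Ch_{j_0}^\nu .$$
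By Cauchy–Schwarz, the sum is at most $|\Theta_p(G)-\Theta_p(G')|$. ∎

### A.4 Proof of Lemma 4

Let $\varepsilon$ be the larger score. Let $(P,f)$ and $(P',f')$ be the two charts, with autoencoders $G$ and $G'$. Put
$$w=x-y,\qquad w'=x-y',\qquad u=y'-y=w-w',\qquad \Delta=|u|.$$
Since $\Delta\le2$, we may assume that $\varepsilon$ is below a small constant.

We use smooth radial cutoffs. At radius $r$, their $j$th derivatives have operator norm at most $Cr^{-j}$, independently of $D$.

**• Localizing.** Let $r=\min\{1,\operatorname{dist}(y,S)\}$. A bump of radius $r$ and height $cr^k$ at $y$ shows that $cr^k\le\varepsilon$. The same holds at $y'$. Apply Lemma 1(i) to both candidates, with the same nearest point of $S$. This gives $\Delta\le C\varepsilon^{1/k}$, so we may assume $\Delta\le\rho$.

**• Testing each candidate with the other chart.** For $|a|\le1$, let
$$g_a(z)=\langle a,z-G'(z)\rangle.$$
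On $B(y,1/8)$, this function vanishes at the points of $S$, and its derivatives up to order $k$ are bounded by $C$. Multiply it by a small constant and by a cutoff supported in this ball and equal to $1$ near $y$. The result belongs to $\mathcal G$ and vanishes on $S$. The definition of the score gives
$$|g_a(y)|\le C\varepsilon,\qquad \min\{|g_a(y)|^{1/2},|P\nabla g_a(y)|\}\le C\varepsilon. \tag{8}$$

The same argument applies with the candidates exchanged. In particular, $|y'-G(y')|\le C\varepsilon$. Since $y'-G(y')=(I-P)u-f(Pu)$, we get
$$|(I-P)u|\le C\varepsilon+L\Delta^2/2\le C\varepsilon+\delta\Delta/2, \tag{9}$$
and likewise for $P'$.

**• Finding a large value and a large slope.** Using $Pw=P'w'=0$ and (5),
$$\begin{aligned}\langle w,y'-G(y')\rangle+\langle w',y-G'(y)\rangle&=\Delta^2-\langle w,f(Pu)\rangle-\langle w',f'(-P'u)\rangle\\&\ge\delta\Delta^2.\end{aligned}$$
After exchanging the candidates if necessary, the function $g=g_{w'}$ satisfies $g(y)\ge\delta\Delta^2/2$.

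We also have $\nabla g(y')=w'$ and $Pw'=-Pu$. By (5) and (9),
$$|P\nabla g(y)|\ge|Pu|-(1-\delta)\Delta\ge\delta\Delta/2-C\varepsilon.$$
Whichever term attains the minimum in (8), it follows that $\Delta\le C\varepsilon$. ∎

### A.5 Proof of Lemma 5

We need the following version of the estimate in [2], proved in Appendix A.6.

**Lemma 6.** *Let $F$ be a real function on the unit ball of $\mathbb R^d$ with $\|\nabla^kF\|\le A$ and $|\nabla F(0)|\ge1/2$. For $0<r\le1$, the zeros of $F$ in $B(0,c)$ can be covered by $Cr^{-(d-1)}$ sets of diameter at most $r$. Here $c$ and $C$ depend only on $d,k,A$.*

By monotonicity we may assume that $\varepsilon$ is small. Call $i$ *exposed* if its score exceeds $\varepsilon$, and fix a function $g_i\in\mathcal G$ attaining that score. Then $g_i(v_j)=0$ for $j\ne i$, and
$$|g_i(v_i)|>\varepsilon^2,\qquad |g_i(v_i)|+|P_{v_i}\nabla g_i(v_i)|>\varepsilon .$$

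**• Counting in a small cell.** Let $Q=\binom{d+k-1}d$ and $0<\eta\le1$. We claim that a set of diameter $r\le c\eta^{1/k}$ contains $v_i$ for at most $Q$ exposed indices with $|g_i(v_i)|>\eta$.

Suppose there are $Q+1$ such indices. Write their points as $v_j=\gamma_p(t_j)$ in the chart at one of them. The polynomials of degree less than $k$ in $d$ variables form a space of dimension $Q$. There are thus coefficients $a_j$, not all zero, such that $\sum_ja_j\phi(t_j)=0$ for every such polynomial $\phi$.

Normalize so that $a_i=1=\max_j|a_j|$ for some $i$. Taylor expansion of $g_i\circ\gamma_p$ gives
$$\eta<|g_i(v_i)|=\Big|\sum_ja_jg_i(v_j)\Big|\le Cr^k.$$
This is impossible if $c$ is small, which proves the claim.

**• Indices with a large value.** Cover $\mathcal M$ by cells of diameter $c\varepsilon^{1/k}$. By the claim, at most $C\varepsilon^{-d/k}\le C\varepsilon^{-\beta}$ exposed indices have $|g_i(v_i)|>\varepsilon/2$.

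**• Indices with a large slope.** Each remaining exposed index satisfies $|P_{v_i}\nabla g_i(v_i)|>\varepsilon/2$. Put $H=\varepsilon^{1/(k-1)}$ and $h=\varepsilon^{2/k}$, so that $h\le H\le1/4$. For such an index $i$, the function
$$F(t)=H^{-k}g_i(\gamma_{v_i}(Ht))$$
satisfies the hypotheses of Lemma 6 with $A=C$.

Every $v_j\in B(v_i,cH)$ with $j\ne i$ corresponds to a zero of $F$ in $B(0,c)$. These points can therefore be covered by $C(H/h)^{d-1}$ sets whose diameter is a small constant times $h$. By the claim with $\eta=\varepsilon^2$, the ball $B(v_i,cH)$ contains at most $C(H/h)^{d-1}$ exposed points.

A maximal $cH$-separated subset of the points with large slope has at most $CH^{-d}$ elements. The corresponding balls cover all points with large slope. Their number is thus at most
$$CH^{-d}(H/h)^{d-1}=C\varepsilon^{-\frac1{k-1}-\frac{2(d-1)}k}=C\varepsilon^{-\beta}.\qquad∎$$

### A.6 Proof of Lemma 6

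Choose $l\in\{1,\dots,k-1\}$ maximizing $\|\nabla^lF(0)\|$. Divide $F$ by this maximum, which is at least $1/2$. By Taylor's theorem, $\nabla^lF$ is now $C$-Lipschitz on the unit ball.

A symmetric multilinear form on Euclidean space attains its norm on the diagonal. Hence some unit vector $b_1$ satisfies $|\nabla^lF(0)[b_1,\dots,b_1]|=1$. Complete it to an orthonormal basis $b_1,e_2,\dots,e_d$, and set $b_j=b_1+e_j/(4k)$ for $j\ge2$. For every choice of indices,
$$|\nabla^lF(0)[b_{j_1},\dots,b_{j_l}]|\ge2-\Big(1+\frac1{4k}\Big)^l>\frac12 .$$
The basis $b_1,\dots,b_d$ has condition number at most $C$. In its coordinates, no partial derivative of $F$ of order $l$ has a zero in a cube $[-c,c]^d$.

Divide this cube into $N^d$ equal closed cells, and consider a cell containing a zero of $F$. Among the partial derivatives of orders $0,\dots,l$ that have a zero in this cell, choose one of largest order and call it $\phi$. Its order is less than $l$, and none of its first partial derivatives has a zero in the cell. Thus $\phi$ is monotone in each coordinate and attains its extreme values at vertices. It follows that $\phi$ vanishes somewhere on an edge of the cell.

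By Rolle's theorem, each partial derivative of order less than $l$ has at most $l$ zeros on each of the $d(N+1)^{d-1}$ grid lines in the cube. Each zero belongs to at most $2^d$ cells. Therefore at most $CN^{d-1}$ cells contain a zero of $F$. Taking $N=\lceil C/r\rceil$ finishes the proof. ∎
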